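# On the Limit Theorem of Yin and Allinson: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**The extended Central Limit Theorem of Yin and Allinson (1995) is proved here from the formula for the variance of a sum. The theorem concerns unnormalized weighted averages of independent random variables. Bounded means and variances, which the original proof also uses, are shown to suffice, and the gaussian approximation is obtained in mean square. No characteristic function, Taylor expansion, or higher moment is needed. The same computation is applied to Kohonen's self-organizing map. Provided that the input has a density with finite variance and that the input subsets converge to sets of positive probability, the features converge in probability to the centroids of those sets. They converge in mean square if the input is bounded or the firing probabilities are eventually bounded below by a positive constant.**

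## 1 Introduction

The convergence of the self-organizing map (SOM) of Kohonen (1984) is well understood only in special cases. Ritter and Schulten (1988) described its fluctuations near equilibrium, and Lin and Si (1998) treated discrete inputs. Cottrell *et al.* (1998) surveyed the one-dimensional theory and the case without neighbors, for which see also Dasgupta *et al.* (2022). Yin and Allinson (1995), hereafter YA, approached maps of any dimension through a limit theorem for weighted sums, their Theorem 4.1. Its proof uses characteristic functions, two expansions with remainder, a moment inequality, a continuity theorem, and Slutsky's theorem. The shortest standard alternatives known to us are the textbook proof of Lyapunov's theorem (Billingsley 1995, Section 27) and the swapping method of Lindeberg (1922), as presented by Chin (2021). Both compare the sum with a gaussian sum one term at a time, through a Taylor expansion.

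That comparison is unnecessary here. The sums in YA's theorem are not divided by their standard deviations, and their variances tend to zero. An independent gaussian sum with the same mean and variance differs from the given sum, in mean square (m.s.), by exactly twice that variance. This proves the gaussian assertion. The complete proof of the theorem is Appendix A, which depends on nothing else in the paper.

The tools are classical. The variance computation is the one behind Chebyshev's weak law, whose weighted versions were studied by Jamison *et al.* (1965) and Pruitt (1966). The means are handled by the argument of Toeplitz (1911), and the gaussian sum is Lindeberg's. Our contribution is to show that these tools give the whole theorem, and that they apply to the map once it is suitably rewritten. The rewriting borrows a device from asynchronous Q-learning, where idle steps are absorbed into the update operator (Chen *et al.* 2021; Zhang and Xie 2026).

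## 2 The Algorithm Rewritten with Nonrandom Coefficients

Let $\mathbf Y$ be a finite set of neurons with weights $\mathbf w_c(n)\in\mathbf R^N$, $c\in\mathbf Y$. The inputs $\mathbf x(n)$, $n\ge0$, are independent with a common density $f$, and $E|\mathbf x|^2<\infty$. Write $P(B)=\int_Bf(\mathbf x)\,d\mathbf x$. The initial weights are square integrable and independent of the inputs.

The winner $\nu$ is the neuron nearest to the input, with ties broken in a fixed order. The neurons in a prescribed neighborhood $\mathbf N_\nu(n)$ are updated, and $\mathbf N_\nu(n)=\{\nu\}$ for all large $n$. Let $\mathbf X_c(n)$ be the set of inputs that would cause $c$ to be updated at time $n$. This *input subset* is determined by the past $\mathcal F_n$, that is, by the initial weights and $\mathbf x(0),\dots,\mathbf x(n-1)$. The learning rule is

$$
\mathbf w_c(n+1)=[1-\alpha(n)]\mathbf w_c(n)+\alpha(n)\mathbf y_c(n),\qquad
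\mathbf y_c(n)=\begin{cases}\mathbf x(n),&\mathbf x(n)\in\mathbf X_c(n)\\ \mathbf w_c(n),&\text{otherwise}\end{cases}\tag{2.1}
$$

Thus an idle neuron is regarded as receiving its own weight as input. The gains are nonrandom and satisfy

$$
0<\alpha(n)<1,\qquad\sum_n\alpha(n)=\infty,\qquad\alpha(n)\to0\tag{2.2}
$$

These are the relaxed conditions of Ritter and Schulten (1988), and they follow from those of YA. Iterating 2.1 gives

$$
\mathbf w_c(n+1)=b(n)\mathbf w_c(0)+\sum_{k=0}^na_k(n)\mathbf y_c(k)\tag{2.3}
$$

where

$$
b(n)=\prod_{l=0}^n[1-\alpha(l)],\qquad a_k(n)=\alpha(k)\frac{b(n)}{b(k)}\tag{2.4}
$$

In YA's expansion the coefficients contain the neighborhood function. They therefore depend on the inputs, and a theorem about fixed coefficients does not apply to them. The coefficients 2.4 are nonrandom.

## 3 The Initial Term and the Coefficients

The coefficient of the initial state satisfies

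$$
0<b(n)\le\exp\Big[-\sum_{l=0}^n\alpha(l)\Big]\to0\tag{3.1}
$$

By induction, $b(n)+\sum_ka_k(n)=1$. Also $a_k(n)\le\alpha(k)$, and $a_k(n)\to0$ for fixed $k$. Hence $\limsup_n\sum_ka_k^2(n)\le\sup_{k\ge K}\alpha(k)$ for every $K$, and we obtain

$$
\text{(i) }0<a_k(n)<1;\qquad\text{(ii) }\sum_{k=0}^na_k(n)\to1;\qquad\text{(iii) }\sum_{k=0}^na_k^2(n)\to0\tag{3.2}
$$

These are the three conditions of YA's theorem.

## 4 The Distribution and Limit of the Features

We first state the theorem for general coefficients.

**Theorem 4.1.** *Let $\{X_n,\ n\ge0\}$ be independent random variables whose means $m_n$ and variances $\sigma_n^2$ are bounded. Let $\{a_k(n),\ 0\le k\le n\}$ be any real numbers satisfying 3.2, and put*

$$
S(n)=\sum_{k=0}^na_k(n)X_k,\qquad m(n)=\sum_{k=0}^na_k(n)m_k,\qquad\sigma^2(n)=\sum_{k=0}^na_k^2(n)\sigma_k^2\tag{4.1}
$$

*(a) We have $\sigma^2(n)\to0$. On an enlarged probability space there is a gaussian process $G(n)$, with means $m(n)$, variances $\sigma^2(n)$, and the same covariances as $S(n)$, such that $E[S(n)-G(n)]^2\to0$.*

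*(b) We have $\liminf m_n\le\liminf m(n)\le\limsup m(n)\le\limsup m_n$. In particular, $m(n)\to\lim m_n$ whenever this limit exists.*

*(c) If $X_n\to X'$ in distribution, then $S(n)$ converges in m.s. to $m=EX'$.*

The wording differs from YA's in three places.

First, YA call the moments finite, but their proof takes maxima over all $n$, so they must be bounded. Without a bound the theorem is false (Example B.1). Their hypothesis on higher moments has been dropped.

Second, their gaussian approximation means that the characteristic functions of $S(n)$ and $G(n)$ differ by $o(1)$ at each fixed $\omega$ (their equation A.9). Part (a) implies this, since the difference is at most $|\omega|\,E|S(n)-G(n)|$. The theorem cannot be read as asserting normality of the standardized sum, which fails even for one neuron (Example B.3).

Third, they denote the limit of $m(n)$ by $E\{m_n\}$, without defining the symbol, and their appendix obtains a limit only when $X_n\to X'$. That case is covered by (b) and (c). If the symbol means the weighted average $m(n)/\sum_ka_k(n)$, it differs from $m(n)$ by $o(1)$, by (ii). In general $m(n)$ has no limit (Example B.2).

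We now return to the map. Like YA, we assume that *final input subsets* exist. Precisely, there are sets $\mathbf X_c$, which may depend measurably on the training run, such that with probability one

$$
P\big(\mathbf X_c(n)\,\triangle\,\mathbf X_c\big)\to0,\qquad P(\mathbf X_c)>0,\qquad\forall c\in\mathbf Y\tag{4.2}
$$

Let $\mathbf m_c$ be the centroid of $\mathbf X_c$. Fix $c$, omit it from the vectors, and put

$$
p_k=P(\mathbf X_c(k)),\qquad\mathbf u(k)=\mathbf y(k)-E[\mathbf y(k)\mid\mathcal F_k],\qquad\mathbf r(k)=\int_{\mathbf X_c(k)}(\mathbf x-\mathbf m)f(\mathbf x)\,d\mathbf x
$$

The corresponding integral over $\mathbf X_c$ vanishes, so $\mathbf r(k)\to0$ almost surely by 4.2. Since $E[\mathbf y(k)\mid\mathcal F_k]=(1-p_k)\mathbf w(k)+\int_{\mathbf X_c(k)}\mathbf xf(\mathbf x)\,d\mathbf x$, equation 2.3 becomes

$$
\mathbf w(n+1)-\mathbf m=b(n)[\mathbf w(0)-\mathbf m]+\sum_{k=0}^na_k(n)\big\{(1-p_k)[\mathbf w(k)-\mathbf m]+\mathbf r(k)+\mathbf u(k)\big\}\tag{4.3}
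$$

We estimate this on the runs where $1-p_k$ stays away from one. For an integer $\lambda\ge1$, let $A_k\in\mathcal F_k$ be the event that $p_l\ge1/\lambda$ whenever $\lambda\le l\le k$. Put $\Omega_\lambda=\bigcap_kA_k$ and $\|\mathbf v\|_\lambda^2=E[|\mathbf v|^21_{\Omega_\lambda}]$. By 4.2, $\Pr(\Omega_\lambda)\to1$ as $\lambda\to\infty$.

Let $v_k=E[|\mathbf w(k)|^21_{A_k}]$, which is finite. For $k\ge\lambda$ we have $E[|\mathbf y(k)|^21_{A_k}]\le(1-1/\lambda)v_k+E|\mathbf x|^2$. Convexity in 2.1 and the inclusion $A_{k+1}\subset A_k$ then give

$$
v_{k+1}\le[1-\alpha(k)/\lambda]\,v_k+\alpha(k)E|\mathbf x|^2\le\max\{v_k,\ \lambda E|\mathbf x|^2\}\tag{4.4}
$$

So $v_k$ is bounded, and $E[|\mathbf u(k)|^21_{A_k}]\le E[|\mathbf y(k)|^21_{A_k}]\le C$ for some $C$ independent of $k$. Each vector $1_{A_k}\mathbf u(k)$ is determined by $\mathcal F_{k+1}$ and has mean zero given $\mathcal F_k$. These vectors are therefore uncorrelated, and

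$$
\Big\|\sum_{k=0}^na_k(n)\mathbf u(k)\Big\|_\lambda^2\le E\Big|\sum_{k=0}^na_k(n)1_{A_k}\mathbf u(k)\Big|^2\le C\sum_{k=0}^na_k^2(n)\to0\tag{4.5}
$$

On $\Omega_\lambda$ we have $|\mathbf m|\le\lambda E|\mathbf x|$ and $|\mathbf r(k)|\le(1+\lambda)E|\mathbf x|$. Thus $e_k=\|\mathbf w(k)-\mathbf m\|_\lambda$ is bounded, and $\|\mathbf r(k)\|_\lambda\to0$ by bounded convergence. Take norms in 4.3. The terms with $k<\lambda$ have vanishing coefficients, so

$$
e_{n+1}\le\sum_{k=0}^na_k(n)\big\{(1-1/\lambda)e_k+\|\mathbf r(k)\|_\lambda\big\}+o(1)\tag{4.6}
$$

Theorem 4.1(b), applied to the constants in braces, yields $\limsup e_n\le(1-1/\lambda)\limsup e_n$. Hence $e_n\to0$.

Letting $\lambda\to\infty$ shows that $\mathbf w(n)\to\mathbf m$ in probability. If $\Pr(\Omega_\lambda)=1$ for some $\lambda$, the convergence is in m.s. The same is true if $|\mathbf x|\le R$, by dominated convergence, since then $|\mathbf w(n)|\le\max\{|\mathbf w(0)|,R\}$ and $|\mathbf m|\le R$.

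When all the weights converge in m.s., stack them in a vector $\mathbf W(n)$ and stack the centroids in $\mathbf M$. With $\mathbf Z$ a standard gaussian vector independent of the run, put $\mathbf G(n)=E[\mathbf W(n)\mid\mathbf M]+\operatorname{Cov}[\mathbf W(n)\mid\mathbf M]^{1/2}\mathbf Z$. Given $\mathbf M$, this is a gaussian process having at each time the mean and covariance matrix of $\mathbf W(n)$. Moreover,

$$
E|\mathbf W(n)-\mathbf G(n)|^2=2E\big|\mathbf W(n)-E[\mathbf W(n)\mid\mathbf M]\big|^2\le2E|\mathbf W(n)-\mathbf M|^2\to0\tag{4.7}
$$

It remains to identify the final subsets. Choose a subsequence along which the weights converge almost surely, and fix a run on which this and 4.2 hold. Along a further subsequence, the indicators of the $\mathbf X_c(n)$ converge $P$-almost everywhere. For large $n$ these sets form the nearest-neighbor partition. So, up to $P$-null sets, the $\mathbf X_c$ form a partition and $|\mathbf x-\mathbf m_c|\le|\mathbf x-\mathbf m_{c'}|$ on $\mathbf X_c$.

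The centroids are also distinct. For $c\ne c'$ and large $n$, both cells are nonempty, so the tie rule forces $\mathbf w_c(n)\ne\mathbf w_{c'}(n)$. The unit vector $\mathbf d(n)$ along $\mathbf w_c(n)-\mathbf w_{c'}(n)$ satisfies $\mathbf d(n)\cdot(\mathbf x-\mathbf x')\ge0$ on $\mathbf X_c(n)\times\mathbf X_{c'}(n)$. A limit point $\mathbf d$ satisfies the same inequality almost everywhere on $\mathbf X_c\times\mathbf X_{c'}$, and does so strictly because $P$ has a density. Averaging gives $\mathbf d\cdot(\mathbf m_c-\mathbf m_{c'})>0$. Ties between centroids thus occur only on hyperplanes, which are $P$-null. We have proved the following form of YA's application.

**Lemma 4.1.** In the setting of Section 2, assume 4.2. Then

$$
\mathbf w_c(n)\to\mathbf m_c=\frac1{P(\mathbf X_c)}\int_{\mathbf X_c}\mathbf xf(\mathbf x)\,d\mathbf x,\qquad\forall c\in\mathbf Y\tag{4.8}
$$

in probability. Almost surely the centroids are distinct, and up to $P$-null sets the $\mathbf X_c$ are their nearest-neighbor cells, bounded by the hyperplanes $|\mathbf x-\mathbf m_c|=|\mathbf x-\mathbf m_{c'}|$.

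Suppose further that the input is bounded, or that for some constant $\lambda$, almost surely $P(\mathbf X_c(n))\ge1/\lambda$ for all $c$ and all $n\ge\lambda$. Then 4.8 holds in m.s., and the features are approximately gaussian given the centroids, in the sense of 4.7.

YA treat the probabilities $P(\mathbf X_c(n))$ and the centroids as nonrandom. In that case the lower bound follows from 4.2 and the conditioning disappears, which gives their conclusion. For general inputs, moment conditions alone do not ensure m.s. convergence (Example B.4).

## 5 Conclusions

The limit theorem of Yin and Allinson follows from the additivity of variance and an elementary property of averages. Its gaussian approximation holds because the fluctuations vanish, and it does not determine their shape after rescaling. The same two facts give the centroid property of the map in any dimension, provided that final input subsets of positive probability exist. Neither the existence of those subsets nor the ordering of the map has been proved here.

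## Appendix A: Proof of Theorem 4.1

(a) By (iii), $\sigma^2(n)\le(\sup_k\sigma_k^2)\sum_ka_k^2(n)\to0$. Take independent standard gaussian variables $Z_k$, independent of the $X_k$, and set $G(n)=\sum_{k=0}^na_k(n)(m_k+\sigma_kZ_k)$. This process is gaussian, is independent of $S$, and has the same means and covariances as $S$. Therefore

$$
E[S(n)-G(n)]^2=2\sigma^2(n)\to0\tag{A.1}
$$

(b) Let $t>\limsup m_k$. By (ii), $m(n)-t=\sum_ka_k(n)(m_k-t)+o(1)$. Only finitely many $k$ have $m_k>t$, and for each of them $a_k(n)\to0$ by (iii). Hence $\limsup m(n)\le t$. For the lower bound, change signs.

(c) Let $C=\sup_nEX_n^2$, and let $\tau_R$ clip a number to $[-R,R]$. This function is bounded and continuous, so $E\tau_R(X')^2\le C$ for every $R$, and thus $EX'^2\le C$. Since $|t-\tau_R(t)|\le t^2/R$ and $E\tau_R(X_n)\to E\tau_R(X')$, we get $\limsup|m_n-m|\le2C/R$ for every $R$. So $m_n\to m$, and by (a) and (b),

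$$
E[S(n)-m]^2=\sigma^2(n)+[m(n)-m]^2\to0\tag{A.2}
$$

This completes the proof. □

## Appendix B: The Scope of the Statements

Nothing in this appendix is used in the proofs above.

**Example B.1** (finite variances do not suffice). Let $X_k=\pm(k+1)$ with independent fair signs, and let $a_k(n)=1/(n+2)$. All moments are finite and 3.2 holds, but $\sigma^2(n)\sim n/3$.

**Example B.2** (the means need not converge). Let $m_k=(-1)^k$ and $a_k(n)=[1+\frac12(-1)^{k+n}]/(n+2)$. Then 3.2 holds, and $m(n)=\frac12(-1)^n+o(1)$.

**Example B.3** (the standardized sum need not become gaussian). Take one neuron with $w(0)=0$, inputs uniform on $[-1,1]$, and $\alpha(n)=1/[4(n+1)]$. These gains meet all of YA's conditions. By 2.3, $w(n+1)=b(n)\sum_{k\le n}\gamma_kx(k)$ with $\gamma_k=\alpha(k)/b(k)$, and this sum meets all the hypotheses of their theorem.

Since $\ln b(k)=-\frac14\ln(k+1)+O(1)$, we have $\sum\gamma_k^2<\infty$. The standardized weight therefore converges in m.s. to a positive multiple of $\sum_{k\ge0}\gamma_kx(k)$. The characteristic function of this series vanishes at $\pi/\gamma_0$, so the limit is not gaussian. This small-gain regime is known for the Robbins–Monro process (see Major and Révész 1973).

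**Example B.4** (input moments do not ensure m.s. convergence of the map). Let $R_1=1$ and $R_{i+1}=e^{2R_i}$. Let $f$ spread a mass proportional to $e^{-R_i}$ uniformly on each interval $[R_i,R_i+1]$, so that all its moments are finite. Take two neurons, update only the winner, and let $\alpha(n)=1/(n+2)$. Let $w_1(0)=0$, and let $w_2(0)$ be exponential with mean one. Then $0\le w_1(n)<w_2(n)$ for all $n$.

The event $B_i=\{w_2(0)>2R_i+2\}$ has probability $e^{-2}/R_{i+1}$. On it, by induction, $w_2(n)>2R_i+2$ and neuron 2 wins only inputs of size at least $R_{i+1}$. It wins all such inputs while $w_2(n)<R_{i+1}$. Hence $D_n=1_{B_i}\max\{R_{i+1}-w_2(n),0\}$ satisfies $ED_{n+1}\le[1-q\alpha(n)]ED_n$, where $q=P([R_{i+1},\infty))>0$.

Thus $ED_n\to0$, and $\liminf Ew_2^2(n)\ge e^{-2}R_{i+1}$ for every $i$. So $w_2(n)$ has no m.s. limit, whether or not final subsets exist.

Finally, the explicit error bound inside YA's proof can be recovered by the textbook argument (Billingsley 1995, Section 27). Let $0<\delta\le1$, the range in which their expansion A.1 is valid, and let $\mu_k=E|X_k-m_k|^{2+\delta}$. Both $|e^{jt}-1-jt+t^2/2|$ and $|e^{-t^2/2}-1+t^2/2|$ are at most $\min\{t^2,|t|^3\}\le|t|^{2+\delta}$. Also $\sigma_k^{2+\delta}\le\mu_k$. So the $k$th factors of the two characteristic functions below are each within $|\omega a_k(n)|^{2+\delta}\mu_k$ of $1-\omega^2a_k^2(n)\sigma_k^2/2$. All factors have modulus at most one, and telescoping gives

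$$
\Big|Ee^{j\omega[S(n)-m(n)]}-e^{-\omega^2\sigma^2(n)/2}\Big|\le2|\omega|^{2+\delta}\sum_{k=0}^na_k^{2+\delta}(n)\mu_k\tag{B.1}
$$

This implies their bound A.9, because $t\le e^t-1$. With $\omega/\sigma(n)$ in place of $\omega$, it also gives normality of the standardized sum under Lyapunov's additional condition $\sum_ka_k^{2+\delta}(n)\mu_k/\sigma^{2+\delta}(n)\to0$.
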